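\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\M}{\mathcal M}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Le}{\mathcal L_\epsilon}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\bL}{\mathbf L}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf G}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Robust Generalization of Graph Neural Networks\\ Follows from Two Resolvent Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) trained on a graph sampled from a manifold may be tested on data from a deformed manifold. Wang, Cervi\~no and Ribeiro bound the resulting generalization gap by combining spectral convergence of graph Laplacians with eigenspace perturbation theory. We give a short, self-contained proof that uses neither. At their choice of graph radius $\epsilon$, we show that the gap is $O(\epsilon^2+\gamma)$, where $\gamma$ is the size of the deformation. For $N$ nodes in dimension $d$, this gives their inequality whenever $\epsilon^2=O((\log N/N)^{1/d})$. At a fixed confidence level, that means every $d\ge4$. The restriction is necessary: an example on the sphere attains our rate, and shows in particular that their inequality is false for $d\le3$.
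\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are often used on data whose generating model differs from that of the training data. Wang, Cervi\~no and Ribeiro \cite{source} study a training graph of radius $\epsilon$ on $N$ samples from a $d$-dimensional manifold, and a test model obtained by a deformation $\tau$ of size $\gamma$. Their main result \cite[Theorem 1]{source} states that, with probability at least $1-\delta$, the generalization gap satisfies
\begin{equation}\label{eq:source}
GA_\tau\le C_1\frac{\epsilon}{\sqrt N}+C_2\frac{\sqrt{\log(1/\delta)}}{N}+C_3\Big(\frac{\log N}{N}\Big)^{1/d}+C_4\gamma,
\qquad \epsilon\sim\Big(\frac{\log(C/\delta)}{N}\Big)^{\frac1{d+4}}.
\end{equation}
The first three terms are imported from \cite{perspective}, which relies on convergence of graph eigenvalues and eigenvectors \cite{calder}. The last term comes from the perturbation results of \cite{stability}, a clustering of eigenvalues, the Davis--Kahan theorem and Weyl's law.

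We never compare two spectra. If $\phi$ is a manifold eigenfunction with eigenvalue $\lambda$, then the error made by running a filter on another Laplacian $\Ac$ is controlled by the single vector $(\Ac-\lambda)(I+\Ac)^{-1}\phi$. On the deformed manifold, one energy estimate shows that this vector is $O(\gamma)$. On the graph, comparing the resolvent with that of the mean Laplacian shows that it is $O(\epsilon^2)$. Apart from textbook analysis and geometry, we quote only the inequalities of Hoeffding and Rosenthal for sums of independent real variables.

The paper establishes three things.
\begin{enumerate}
\item At the radius in \eqref{eq:source}, $GA_\tau=O(\epsilon^2+\gamma)$ for every $d$ and $\delta$. This proves \eqref{eq:source}, even without its first two terms, whenever
\begin{equation}\label{eq:range}
\epsilon^2=O\big((\log N/N)^{1/d}\big).
\end{equation}
\item Inequality \eqref{eq:source} is false without \eqref{eq:range}, for instance when $d\le 3$. So the theorem of \cite{source} cannot be proved in the generality in which it is printed. Where it fails, our bound is the sharp replacement.
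\item The corresponding bound for graph classification follows as a corollary.
\end{enumerate}

\section{Related Works}

\subsection{Generalization and Stability of GNNs}
The in-distribution bound behind \eqref{eq:source} is from \cite{perspective}. Stability under deformations of the manifold is studied in \cite{stability}, and under perturbations of the embedded points in \cite{netto}. Levie et al.\ \cite{levie} bound the error of a filter on each eigenfunction by the error of the Laplacian on it, with no eigengap. Our Lemma~\ref{lem:filter} is their inequality with a resolvent weight. Koke \cite{koke} also measures the stability of graph networks through resolvents.

\subsection{Convergence of Graph Laplacians}
Chew, Needell and Perlmutter \cite{chew} prove a convergence rate for manifold neural networks. Cheng and Wu \cite{cheng} approximate the heat semigroup without eigenvectors. Both obtain the pointwise rate of the graph Laplacian, $\epsilon^2+(N\epsilon^{d+2})^{-1/2}$ up to logarithms. At the radius in \eqref{eq:source} and fixed $\delta$, this is of order $\epsilon$, which is too large for \eqref{eq:source} in every dimension.

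The closest earlier result is that of Garc\'ia Trillos, Li and Venkatraman \cite{minimax}. Using multiscale methods from homogenization, they approximate eigenpairs to order $\epsilon^2\log(1/\epsilon)$. The idea of measuring the residual in a weak norm comes from that line of work. Their theorem needs less smoothness than ours and also controls gradients. It assumes a continuous kernel and is informative once $N\epsilon^{d+4}$ exceeds a multiple of $\log N$, so it does not cover the graphs of \cite{source}. Perturbation around a population operator is used for Gaussian kernels in \cite{wahl,bae}.

Several of our steps are classical. Lemma~\ref{lem:bias} is the usual bias expansion \cite{coifman}. Maximum principles for graph Laplacians appear in \cite{murray}, and our convex barrier imitates Tanaka's formula for local time. For decoupling by a random partition, see \cite[Section 6.1]{vershynin}. We prove each of these steps in the form needed.

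\section{Networks on a Manifold}

Let $\M\subset\R^{\mathsf M}$ be a smooth compact $d$-dimensional submanifold without boundary. Let $\mu$ be a probability measure on $\M$ with smooth positive density $\rho$. Write $\langle\cdot,\cdot\rangle_\M$ and $\|\cdot\|_\M$ for the inner product and norm of $L^2(\mu)$. The weighted Laplacian and its form are
\[
\Lc u=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla u),\qquad
\Ec(u,v)=\frac12\int\nabla u\cdot\nabla v\,\rho\dd\mu .
\]
Smoothness of $\rho$ is part of the definition in \cite{grigoryan}, from which \cite{source} takes this operator. Upper and lower bounds on $\rho$ alone would not suffice (Proposition~\ref{prop:sharp}(c)). The operator $\Lc$ has an orthonormal basis of smooth eigenfunctions $\phi_i$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots\to\infty$.

A parameter $\bH=(h_0,\dots,h_{K-1})$ in a set $\mathcal H\subset\R^K$ defines a filter and a network,
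\[
\hat h(t)=\sum_{k=0}^{K-1}h_ke^{-kt},\qquad \Phi(\bH,\Lc,f)=\sigma\big(\hat h(\Lc)f\big).
\]
This is the network treated in \cite[Theorem 1]{source}. Deeper networks are left to a remark there, and we do not consider them.

\section{Networks on Geometric Graphs}

Draw $x_1,\dots,x_N$ independently from $\mu$. The graph $\bG$ has weights $\kappa(x_i,x_j)/N$, where
\begin{equation}\label{eq:kernel}
\kappa(x,y)=\frac{d+2}{\alpha_d\,\epsilon^{d+2}}\,\one_{\{|x-y|\le\epsilon\}}
\end{equation}
and $\alpha_d$ is the volume of the unit ball in $\R^d$. The factor $(d+2)/\alpha_d$ is printed upside down in \cite{source}. We use it as it appears in \cite{perspective}; see Proposition~\ref{prop:sharp}(b).

The graph Laplacian is
\[
\bL u(x)=\frac1N\sum_{j=1}^N\kappa(x,x_j)\big(u(x)-u(x_j)\big).
\]
The formula makes sense at every $x\in\M$. On the nodes it defines a positive semidefinite matrix, and the GNN is $\Phi(\bH,\bL,f)=\sigma(\hat h(\bL)f)$. We put $\langle u,v\rangle_N=\frac1N\sum_iu(x_i)v(x_i)$, with norm $\|\cdot\|_N$.

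For $\delta\in(0,1)$, we write the choice of radius in \eqref{eq:source} as
\begin{equation}\label{eq:radius}
N\epsilon^{d+4}\asymp p,\qquad p=\log(e^2/\delta)\ge2 .
\end{equation}
All later constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\M$, $\rho$, $K$, the band limit defined below and the constants in \eqref{eq:radius}.

\section{Generalization under Model Mismatch}

\subsection{The Mismatched Model}
A mismatch of size $\gamma$ is a diffeomorphism $\tau$ of $\M$ with $\operatorname{dist}(x,\tau(x))\le\gamma$ and $\|J_x-I\|_F\le\gamma$ for all $x$. Here $J_x$ is its Jacobian, and tangent spaces are viewed in $\R^{\mathsf M}$. Let $\mu_\tau$ be the image of $\mu$ under $\tau$. Its density satisfies $\rho_\tau(\tau(x))=\rho(x)/|\det J_x|$.

In \cite{source} the deformed Laplacian $\Lc_\tau$ is introduced informally and then used as a self-adjoint operator. One can define it by transporting $\Lc$ along $\tau$, or by forming the weighted Laplacian of $\mu_\tau$. We allow both. Thus $\Lc_\tau$ is the self-adjoint operator on $L^2(\mu_\tau)$ whose form on $H^1(\M)$ is
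\begin{equation}\label{eq:forms}
\Ec_\tau(u,v)=\Ec(u\circ\tau,v\circ\tau)
\qquad\text{or}\qquad
\Ec_\tau(u,v)=\frac12\int\nabla u\cdot\nabla v\,\rho_\tau\dd\mu_\tau .
\end{equation}

\subsection{Generalization at the Node Level}
The following conditions are those of \cite{source}, except that we ask less of the target and allow a signed loss.

\begin{definition}
The input $f$ is bandlimited if $f=\sum_{i\le M}\hat f_i\phi_i$ for a finite $M$, the band limit.
\end{definition}

\begin{definition}\label{def:filter}
A filter is low-pass and integral Lipschitz, with constant $C_L$, if $\hat h(t)=O(t^{-d})$ as $t\to\infty$ and $|\hat h'(t)|\le C_Lt^{-d-1}$ for $t>0$.
\end{definition}

\begin{assumption}\label{ass}
The activation $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$. The loss $\ell(a,y)$ is measurable and $1$-Lipschitz in $a$, and $\ell(y,y)=0$. The target $g$ is bounded and measurable, as every Lipschitz target is.
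\end{assumption}

The empirical and statistical risks are
\[
R_\bG(\bH)=\frac1N\sum_{i=1}^N\ell\big(\Phi(\bH,\bL,f)(x_i),g(x_i)\big),\qquad
R_{\M^\tau}(\bH)=\int\ell\big(\Phi(\bH,\Lc_\tau,f),g\big)\dd\mu_\tau ,
\]
and the gap is $GA_\tau=\sup_{\bH\in\mathcal H}|R_{\M^\tau}(\bH)-R_\bG(\bH)|$.

\begin{theorem}\label{thm:node}
Let $f$ be bandlimited, let every filter in $\mathcal H$ satisfy Definition~\ref{def:filter}, and let Assumption~\ref{ass} and \eqref{eq:radius} hold. With probability at least $1-\delta$, simultaneously for all $\gamma$ and all mismatches $\tau$ of size $\gamma$,
\begin{equation}\label{eq:main}
GA_\tau\lesssim S\,(\epsilon^2+\gamma),\qquad S=C_L\|f\|_\M+\|g\|_\infty .
\end{equation}
In particular, in the range \eqref{eq:range}, inequality \eqref{eq:source} holds with $C_1=C_2=0$ and with $C_3,C_4$ proportional to $S$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:node}.
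\end{proof}

\paragraph{Remark 1.}
Condition \eqref{eq:range} says that $\log(e^2/\delta)=O\big(N^{\frac{d-4}{2d}}(\log N)^{\frac{d+4}{2d}}\big)$. It holds for all $d\ge4$ when $1/\delta$ is at most polynomial in $N$. For fixed $\delta$ and $d\ge4$ we have $\epsilon^2=o((\log N/N)^{1/d})$, so any prescribed $C_3>0$ works for large $N$.

\paragraph{Remark 2.}
The bound also covers deformed features. Replacing $f$ by $f\circ\tau$ changes $R_{\M^\tau}$ by at most $\|\hat h\|_\infty\|\nabla f\|_\infty\gamma\lesssim S\gamma$. If $g$ is $C_g$-Lipschitz and $\ell$ is also $1$-Lipschitz in $y$, replacing $g$ by $g\circ\tau$ costs a further $C_g\gamma$.

\subsection{Extension to the Graph Level}
Consider $m$ models $(\M_k,\mu_k,f_k)$ of dimensions $d_k$. Each has a label $y_k$, a mismatch $\tau_k$ of size $\gamma$, and a graph on $N_k$ samples. Let $P_k(\bH)$ be the mean of the GNN output over the $k$-th graph, and let $P_k^\tau(\bH)$ be the mean of the network output over the $k$-th mismatched model. The gap is now
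\[
GA_\tau=\sup_{\bH\in\mathcal H}\Big|\sum_{k=1}^m\big[\ell(P^\tau_k(\bH),y_k)-\ell(P_k(\bH),y_k)\big]\Big| .
\]

\begin{theorem}\label{thm:graph}
If each model satisfies the hypotheses of Theorem~\ref{thm:node} with $N_k\epsilon_k^{d_k+4}\asymp\log(e^2m/\delta)$, then $GA_\tau\lesssim C_L\sum_k\|f_k\|_{\M_k}(\epsilon_k^2+\gamma)$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

This gives \cite[Theorem 2]{source} when every graph is in the range \eqref{eq:range}.

\section{Examples}

The following examples account for our departures from the printed statement. They play no part in the proofs of the theorems.

\begin{proposition}\label{prop:sharp}
Assume \eqref{eq:radius}, $\epsilon\le1$ and $\gamma=0$. There are instances in which the following bounds hold with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(a)] For every $d\ge1$, under the hypotheses of Theorem~\ref{thm:node}, $GA_\tau\gtrsim\epsilon^2$. Here $\delta$ may vary with $N$.
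\item[(b)] For every $d\ge1$, with $\alpha_d/(d+2)$ in place of $(d+2)/\alpha_d$ in \eqref{eq:kernel}, $GA_\tau\gtrsim1$.
\item[(c)] For every $d\ge2$ and fixed $\delta$, with a density that takes two positive values, $GA_\tau\gtrsim\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

By \eqref{eq:radius}, the first two terms of \eqref{eq:source} are $o(\epsilon^2)$. So (a) contradicts \eqref{eq:source}, whatever its constants, along every sequence with $\delta\le\frac12$, $\epsilon\le1$ and $\epsilon^2/(\log N/N)^{1/d}\to\infty$. For example, at fixed $\delta$ and $d=2$ the gap is of order $N^{-1/3}$, whereas \eqref{eq:source} asserts $O((\log N/N)^{1/2})$. At fixed $\delta$, (b) and (c) contradict \eqref{eq:source} in every dimension they cover.

\section{Conclusion}

Sampling and deformation affect a filtered bandlimited signal through the same resolvent residual. Estimating it directly proves the robust generalization bound of \cite{source} without spectral convergence or eigenspace perturbation. It also shows that the sampling error has order $\epsilon^2$, which determines the range in which that bound is valid.

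\appendix
\section{Proofs}

We quote two inequalities. Hoeffding's inequality says that the mean of $N$ independent variables with values in $[-b,b]$ deviates from its expectation by more than $s$ with probability at most $2e^{-Ns^2/(2b^2)}$. Rosenthal's inequality \cite[Theorem 4.1]{pinelis} says that, for independent real variables $Z_i$ and $p\ge2$,
\begin{equation}\label{eq:rosenthal}
\Big\|\sum_i(Z_i-\E Z_i)\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_i\E Z_i^2\Big)^{1/2}+Cp\,\big\|\max_i|Z_i|\big\|_{L^p}.
\end{equation}
Here $C$ is absolute, and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$ throughout.

\subsection{Proof of Theorem~\ref{thm:node}}\label{app:node}

Integrating $\hat h'$ from infinity gives $|\hat h|\le C_L$ on $[1,2]$. All norms on the span of $1,e^{-t},\dots,e^{-(K-1)t}$ are equivalent, so
\begin{equation}\label{eq:hbound}
\|\hat h\|_\infty:=\sup_{t\ge0}|\hat h(t)|\lesssim C_L .
\end{equation}
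This is the only place where $K$ enters. Since $|\ell(\sigma(a),y)|\le|a|+|y|$, both risks are always $O(S)$. We may therefore assume that $\gamma\le\frac12$ and that $\epsilon$ is below a small constant.

\subsubsection*{From filters to residuals}
Fix an eigenpair $(\lambda,\phi)=(\lambda_i,\phi_i)$ with $i\le M$ and $\lambda>0$. Let $\Ac$ be either $\bL$, with the norm $\|\cdot\|_N$, or $\Lc_\tau$, with the norm $\|\cdot\|_\tau$ of $L^2(\mu_\tau)$. Define the residual
\[
r(\Ac)=(\Ac-\lambda)(I+\Ac)^{-1}\phi=\phi-(1+\lambda)(I+\Ac)^{-1}\phi .
\]

\begin{lemma}\label{lem:filter}
For every filter in $\mathcal H$, $\|\hat h(\Ac)\phi-\hat h(\lambda)\phi\|\lesssim C_L\|r(\Ac)\|$.
\end{lemma}
\begin{proof}
By the spectral theorem, it suffices that $|\hat h(t)-\hat h(\lambda)|\lesssim C_L|t-\lambda|/(1+t)$ for $t\ge0$. If $|t-\lambda|\le\lambda/2$, use the mean value theorem. Otherwise $|t-\lambda|/(1+t)\ge\lambda/(2+3\lambda)$, and \eqref{eq:hbound} applies.
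\end{proof}

\subsubsection*{The residual of the mismatch}

\begin{lemma}\label{lem:mismatch}
$\|r(\Lc_\tau)\|_\tau\lesssim\gamma$.
\end{lemma}
\begin{proof}
Both forms in \eqref{eq:forms} equal $\frac12\int(a\nabla u)\cdot\nabla v\,\rho\dd\mu$, where respectively
\[
a(\tau(x))=\frac{\rho(x)^2\,J_xJ_x^\top}{\rho(\tau(x))^2\,|\det J_x|}
\qquad\text{or}\qquad a=(\rho_\tau/\rho)^2I .
\]
The singular values of $J_x$ lie in $[1-\gamma,1+\gamma]$. Hence $\rho_\tau/\rho=1+O(\gamma)$ and $a=I+O(\gamma)$, and both are bounded below by a positive constant. By the definition of $r=r(\Lc_\tau)\in H^1$,
\[
\|r\|_{H^1}^2\lesssim\|r\|_\tau^2+\Ec_\tau(r,r)=\Ec_\tau(\phi,r)-\lambda\langle\phi,r\rangle_\tau .
\]
Subtracting $\Ec(\phi,r)-\lambda\langle\phi,r\rangle_\M=0$ shows that the right side is $O(\gamma\|r\|_{H^1})$.
\end{proof}

\subsubsection*{The residual of the graph}
Put $T_yu(x)=\kappa(x,y)(u(x)-u(y))$. Then $\bL=\frac1N\sum_jT_{x_j}$ has mean $\Le=\int T_y\dd\mu(y)$. Let $B_x=\{y\in\M:|x-y|\le\epsilon\}$. A ball of small radius $s$ centered on $\M$ has measure $\asymp s^d$, so
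\begin{equation}\label{eq:volume}
D(x):=\int\kappa(x,y)\dd\mu(y)\asymp\epsilon^{-2},\qquad \int\kappa(x,y)|x-y|^2\dd\mu(y)\asymp1 .
\end{equation}

\begin{lemma}\label{lem:bias}
If $u$ is $\phi$ or a coordinate function of $\R^{\mathsf M}$, then $\|\Le u-\Lc u\|_\infty\lesssim\epsilon^2$.
\end{lemma}
\begin{proof}
Let $c(s)=\exp_x(s\theta)$ with $|\theta|=1$. Since $c'\cdot c''=0$, Taylor's formula gives $|c(s)-x|=s-b(\theta)s^3+O(s^4)$, where $b(\theta)=|c''(0)|^2/24$ is even in $\theta$. So in normal coordinates $z=s\theta$, the set $B_x$ is $\{s\le\epsilon+b(\theta)\epsilon^3+O(\epsilon^4)\}$.

The number $\Le u(x)$ is $(d+2)/(\alpha_d\epsilon^{d+2})$ times the integral over this set of
\[
U(z)=\big(u(x)-u(\exp_xz)\big)\,\rho(\exp_xz)\,j(z),
\]
where $j=1+O(|z|^2)$ is the volume density. We have $U(0)=0$ and $\Delta U(0)=-(\rho\Delta u+2\nabla\rho\cdot\nabla u)(x)=2\Lc u(x)$. On the ball $|z|\le\epsilon$ the odd Taylor terms cancel, so the ball contributes $\frac{\alpha_d\epsilon^{d+2}}{d+2}\Lc u(x)+O(\epsilon^{d+4})$. The remaining shell contributes $\epsilon^{d+3}\int b(\theta)\nabla U(0)\cdot\theta\dd\theta+O(\epsilon^{d+4})$, and this integral vanishes by parity. All errors are uniform in $x$ by compactness.
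\end{proof}

The equation $(I+\Le)u=v$ can be written as
\begin{equation}\label{eq:fixed}
u(x)=\frac{v(x)+\int\kappa(x,y)u(y)\dd\mu(y)}{1+D(x)} .
\end{equation}
The right side is a contraction in $u$ for the supremum norm, and is monotone in $u$ and $v$. So $\Gc=(I+\Le)^{-1}$ exists on bounded measurable functions, preserves order and fixes constants.

The contribution $T_y\phi$ of one sample satisfies $|T_y\phi|\lesssim\epsilon^{-d-1}\one_{B_y}$. The next lemma shows that applying $\Gc$ gains a factor of $\epsilon$.

\begin{lemma}\label{lem:green}
The kernel $\Gamma(x,y)=(\Gc T_y\phi)(x)$ satisfies $|\Gamma(x,y)|\lesssim\epsilon^{-d}$ and $\|\Gamma(x,\cdot)\|_\M^2\lesssim\epsilon^{-d}$.
\end{lemma}
\begin{proof}
Fix $y$. The function $\psi(x)=(\epsilon^2+|x-y|^2)^{1/2}$ on $\R^{\mathsf M}$ has $|\nabla\psi|\le1$ and Hessian at least $\epsilon^2\psi^{-3}I$. Hence, for $z\in B_x$,
\[
\psi(z)-\psi(x)\ge\nabla\psi(x)\cdot(z-x)+c\,\epsilon^{-1}\one_{B_y}(x)\,|z-x|^2 .
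\]
Integrate against $\kappa(x,z)\dd\mu(z)$. The linear term is $O(1)$ by Lemma~\ref{lem:bias} for the coordinates, so \eqref{eq:volume} gives $c'\epsilon^{-1}\one_{B_y}\le C-\Le\psi$. Applying $\Gc$ yields $c'\epsilon^{-1}\Gc\one_{B_y}\le C+\Gc\psi-\psi\lesssim1$. This proves the first bound.

For the second, let $b$ be bounded and put $u=\int\Gamma(\cdot,y)b(y)\dd\mu(y)$. Then $(I+\Le)u=v$, where $v=\int T_y\phi\;b(y)\dd\mu(y)$. Let
\[
E=\langle u,v\rangle_\M=\|u\|_\M^2+\frac12\iint\kappa(x,y)(u(x)-u(y))^2\dd\mu(x)\dd\mu(y).
\]
Since $\int T_y\phi\dd\mu=-\Le\phi(y)$,
\[
E=\iint(u(x)-u(y))\,T_y\phi(x)\,b(y)\dd\mu(x)\dd\mu(y)-\int u\,b\,\Le\phi\dd\mu\lesssim\sqrt E\,\|b\|_\M .
\]
The last step is Cauchy--Schwarz, with $|T_y\phi(x)|\lesssim\epsilon\kappa(x,y)$, $D\lesssim\epsilon^{-2}$ and $|\Le\phi|\lesssim1$. Thus $\|u\|_\M\le\sqrt E\lesssim\|b\|_\M$. Now \eqref{eq:fixed} gives, at every $x$,
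\[
|u(x)|\lesssim\epsilon^{-d}\int_{B_x}(|b|+|u|)\dd\mu\lesssim\epsilon^{-d/2}\|b\|_\M .
\]
Take $b=\Gamma(x,\cdot)$, for which $u(x)=\|b\|_\M^2$.
\end{proof}

\begin{lemma}\label{lem:graph}
$\big\|\,\|r(\bL)\|_N\big\|_{L^p}\lesssim\epsilon^2$.
\end{lemma}
\begin{proof}
Put $\Xi_j=(T_{x_j}-\Le)/N$ and $w_j=\Gc\Xi_j\phi$. Write $\Xi_A$ and $w_A$ for their sums over an index set $A$, and $\Xi=\bL-\Le$ and $w$ for the full sums. Since $\Xi\phi=(I+\Le)w$,
\[
(\bL-\lambda)\phi=(\Le-\Lc)\phi+(I+\bL)w-\Xi w .
\]
Restrict to the nodes and apply the contraction $(I+\bL)^{-1}$. By Lemma~\ref{lem:bias},
\[
\|r(\bL)\|_N\le C\epsilon^2+\|w\|_N+\|\Xi w\|_N .
\]
By Jensen's inequality and the symmetry of the samples, it suffices to show that $w(x_1)$ and $\Xi w(x_1)$ are $O(\epsilon^2)$ in $L^p$. Let $n=N\epsilon^d$, so that $p/n\asymp\epsilon^4$.

\emph{The term $w$.} We have $w_j(x)=\frac1N(\Gamma(x,x_j)-\E\Gamma(x,x_j))$. Lemma~\ref{lem:green} gives $\|w_j\|_\infty\lesssim1/n$ and $\sum_j\E w_j(x)^2\lesssim1/n$. By \eqref{eq:rosenthal}, for every fixed $x$ and $A$,
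\begin{equation}\label{eq:first}
\|w_A(x)\|_{L^p}\lesssim\sqrt{p/n}+p/n\lesssim\epsilon^2 .
\end{equation}
Conditioning on $x_1$ and taking $A=\{2,\dots,N\}$ gives $\|w(x_1)\|_{L^p}\lesssim1/n+\epsilon^2\lesssim\epsilon^2$.

\emph{The term $\Xi w$: distinct indices.} Fix $x$ and a bounded function $u$. Let $\omega^p$ be the $\mu$-average of $|u(x)-u(y)|^p$ over $y\in B_x$. The variables $Z_i=T_{x_i}u(x)/N$ satisfy $(\sum_i\E|Z_i|^q)^{1/q}\lesssim\epsilon^{-2}n^{1/q-1}\omega$ for $q=2$ and $q=p$. Since $\max_i|Z_i|^p\le\sum_i|Z_i|^p$, inequality \eqref{eq:rosenthal} gives
\begin{equation}\label{eq:second}
\|\Xi_Au(x)\|_{L^p}\lesssim\epsilon^{-2}\Big(\sqrt{p/n}+p^{1/p}(p/n)^{1-1/p}\Big)\omega\lesssim\omega .
\end{equation}
Let $(A,A')$ be a partition of $\{2,\dots,N\}$. Condition on $x_1$ and on the samples in $A'$, and apply \eqref{eq:second} with $x=x_1$ and $u=w_{A'}$. By \eqref{eq:first} and Fubini's theorem, $\|\omega\|_{L^p}\lesssim\epsilon^2$. Therefore $\|\Xi_Aw_{A'}(x_1)\|_{L^p}\lesssim\epsilon^2$. A given pair $i\ne j$ has $i\in A$ and $j\in A'$ in a quarter of all partitions, so
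\[
\sum_{i,j\ge2,\ i\ne j}\Xi_iw_j(x_1)=4\cdot2^{-(N-1)}\sum_{(A,A')}\Xi_Aw_{A'}(x_1).
\]
By the triangle inequality, this is $O(\epsilon^2)$ in $L^p$.

\emph{The term $\Xi w$: repeated indices.} The remaining pairs are $(1,j)$ for $j\ge1$, and $(i,1)$ and $(i,i)$ for $i\ge2$. Use $\|w_j\|_\infty\lesssim1/n$, $D\lesssim\epsilon^{-2}$ and $T_{x_1}w_j(x_1)=0$. In absolute value, these pairs contribute at most
\[
\frac Cn\Big(\epsilon^{-2}+\frac1N\sum_{i\ge2}\kappa(x_1,x_i)\Big).
\]
By \eqref{eq:rosenthal}, conditionally on $x_1$, the bracket has $L^p$ norm $\lesssim\epsilon^{-2}(1+\sqrt{p/n}+p/n)\lesssim\epsilon^{-2}$. Finally, $\epsilon^{-2}/n\lesssim\epsilon^2$.
\end{proof}

\subsubsection*{From residuals to risks}
Let $u_\bH=\hat h(\Lc)f=\sum_{i\le M}\hat f_i\hat h(\lambda_i)\phi_i$. Then
\[
\hat h(\Ac)f-u_\bH=\sum_{i\le M}\hat f_i\big(\hat h(\Ac)-\hat h(\lambda_i)\big)\phi_i .
\]
If $\lambda_i=0$, then $\phi_i$ is locally constant. It is annihilated by $\Lc_\tau$ and, for small $\epsilon$, by $\bL$, so its term vanishes. By Lemma~\ref{lem:graph} and Markov's inequality, the norms of the remaining graph residuals sum to $O(\epsilon^2)$ with probability at least $1-e^{-p}$. On that event, Lemmas~\ref{lem:filter} and~\ref{lem:mismatch} give, for all $\bH$ and $\tau$,
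\begin{equation}\label{eq:outputs}
\|\hat h(\bL)f-u_\bH\|_N\lesssim S\epsilon^2,\qquad\|\hat h(\Lc_\tau)f-u_\bH\|_\tau\lesssim S\gamma .
\end{equation}

Put $\ell_\bH=\ell(\sigma(u_\bH),g)$, which is $O(S)$. From \eqref{eq:outputs}, the Lipschitz assumptions and $\rho_\tau/\rho=1+O(\gamma)$,
\[
R_\bG(\bH)=\frac1N\sum_i\ell_\bH(x_i)+O(S\epsilon^2),\qquad R_{\M^\tau}(\bH)=\int\ell_\bH\dd\mu+O(S\gamma).
\]
It remains to compare the two main terms. In the supremum norm, the functions $u_\bH$ lie in a ball of radius $O(S)$ in an $M$-dimensional space. They therefore have an $S\epsilon^2$-net of size at most $(C/\epsilon^2)^M$. Hoeffding's inequality on this net gives
\[
\mathbb P\Big(\sup_{\bH}\Big|\frac1N\sum_i\ell_\bH(x_i)-\int\ell_\bH\dd\mu\Big|>(t+2)S\epsilon^2\Big)\le2(C/\epsilon^2)^Me^{-ct^2N\epsilon^4}.
\]
Since $N\epsilon^4\asymp p\epsilon^{-d}\ge p+\log(1/\epsilon)$, the right side is at most $e^{-p}$ for a large constant $t$. The total failure probability is at most $2e^{-p}\le\delta$, which proves \eqref{eq:main}.\qed

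\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
Apply Theorem~\ref{thm:node} to the $k$-th model with target $0$, loss $(a,y)\mapsto a-y$ and failure probability $\delta/m$. It gives $\sup_\bH|P_k^\tau(\bH)-P_k(\bH)|\lesssim C_L\|f_k\|_{\M_k}(\epsilon_k^2+\gamma)$. Sum over $k$ and use that $\ell$ is Lipschitz.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Suppose that $\phi$ is a Lipschitz eigenfunction with eigenvalue $\lambda$ and $|\phi|\le1$, and that
\begin{equation}\label{eq:deficit}
\langle\phi,\Le\phi\rangle_\M\le(\lambda-\eta)\|\phi\|_\M^2\qquad\text{for some }\eta\gtrsim\epsilon^2 .
\end{equation}
Take $f=\phi$, $g=e^{-\lambda}\phi$, the single filter $\hat h(t)=e^{-t}$, $\sigma(a)=a$ and $\ell(a,y)=|a-y|$. The statistical risk is zero.

Put $q(x,y)=\kappa(x,y)(\phi(x)-\phi(y))^2$, so that $q\lesssim\epsilon^{-d}$ and $\int q(x,y)\dd\mu(y)\lesssim1$. The variable
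\[
Q=\langle\phi,\bL\phi\rangle_N=N^{-2}\sum_{i<j}q(x_i,x_j)
\]
has mean at most $\langle\phi,\Le\phi\rangle_\M$. Terms with disjoint index pairs are independent, so its variance is $O(N^{-1}+N^{-2}\epsilon^{-d})=O(1/N)$. The variance of $\|\phi\|_N^2$ is also $O(1/N)$, and $N\eta^2\gtrsim N^{d/(d+4)}\to\infty$. By Chebyshev's inequality, with probability tending to one, $\|\phi\|_N\gtrsim1$ and $Q\le(\lambda-\eta/2)\|\phi\|_N^2$. On that event, Jensen's inequality for the spectral measure of $\bL$ gives
\[
GA_\tau\ge\langle\phi,(e^{-\bL}-e^{-\lambda})\phi\rangle_N\ge\|\phi\|_N^2\big(e^{-Q/\|\phi\|_N^2}-e^{-\lambda}\big)\gtrsim\eta .
\]
It remains to verify \eqref{eq:deficit} in each case.

(a) Take the unit sphere in $\R^{d+1}$ with constant density $\rho$. Let $\phi$ be the product of the first two coordinates, so that $\lambda=(d+1)\rho$. Write $y=x\cos\vartheta+\xi\sin\vartheta$, with $\xi$ a uniform unit vector orthogonal to $x$. Since $\E\xi\xi^\top=(I-xx^\top)/d$, the mean of $\phi(x)-\phi(y)$ is $\frac{d+1}d\phi(x)\sin^2\vartheta$. In terms of $s=|x-y|$, we have $\sin^2\vartheta=s^2(1-s^2/4)$, and the volume element is $d\alpha_ds^{d-1}(1-s^2/4)^{d/2-1}\dd s$. Hence $\Le\phi=\lambda_\epsilon\phi$, where
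\[
\lambda_\epsilon=\lambda\,\frac{d+2}{\epsilon^{d+2}}\int_0^\epsilon s^{d+1}(1-s^2/4)^{d/2}\dd s\le\lambda-c\epsilon^2 .
\]

(b) In the same example, inverting the factor multiplies $\lambda_\epsilon$ by $(\alpha_d/(d+2))^2<1$. So \eqref{eq:deficit} holds with $\eta\asymp1$.

(c) Take the flat torus $(S^1)^d\subset\R^{2d}$, with first two angles $s,t$, and define $\Lc$ by its form. With $\beta$ a normalizing constant, let
\[
(\rho,\phi)=(\beta,\ \cos s\cos2t)\quad\text{for }0\le t<\pi,\qquad
(\rho,\phi)=(5\beta,\ \cos s)\quad\text{for }\pi\le t<2\pi .
\]
Then $\nabla\phi$ is Lipschitz, $\partial_t\phi=0$ on the interfaces, and $-\frac\rho2\Delta\phi=\frac{5\beta}2\phi$ on both pieces. So $\phi$ is an eigenfunction with $\lambda=5\beta/2$. With integrals taken against volume,
\[
\langle\phi,\Le\phi\rangle_\M=\frac12\iint q(x,y)\rho(x)^2\dd x\dd y-\frac14\iint q(x,y)(\rho(x)-\rho(y))^2\dd x\dd y .
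\]
By the expansion used in Lemma~\ref{lem:bias}, $\int q(x,y)\dd y-|\nabla\phi(x)|^2$ is $O(\epsilon^2)$ at distance more than $2\epsilon$ from the interfaces. It is $O(\epsilon)$ on the remaining set, which has volume $O(\epsilon)$. So the first term is $\lambda\|\phi\|_\M^2+O(\epsilon^2)$.

The pairs within distance $\epsilon$ that straddle an interface have volume $\asymp\epsilon^{d+1}$. Since $\partial_s\phi=-\sin s$ there, $q\gtrsim\epsilon^{-d}$ on a fixed fraction of them. The second integral is thus $\gtrsim\epsilon$, and \eqref{eq:deficit} holds with $\eta\asymp\epsilon$ for large $N$.\qed

\end{document}
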